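\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath,esint}
\usepackage[top=1in,bottom=1.3in,left=1in,right=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Stop}{Stop}
\newcommand{\R}{\mathbb R}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\clat}{c_{\mathrm{lat}}}
\newcommand{\Leb}{\mathcal L}
\newcommand{\T}{\mathcal T}

\begin{document}

\title{Uniform Rectifiability in Superreflexive Banach Lattices\\ via Geometric Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be an Ahlfors $d$-regular measure on a superreflexive Banach lattice, for example on $L_s$ with $1<s<\infty$. After a standard renorming, we replace the squared distance from a point to a $d$-flat by a quantity that depends on the position of the flat in the lattice. It gives rise to a least squares error and to a geometric condition number of $d+2$ points. We prove that $\mu$ is uniformly rectifiable if and only if these errors satisfy a Carleson condition, and if and only if the associated Menger-type curvature does. This extends the geometric lemma of David and Semmes and the curvature theorem of Lerman and Whitehouse beyond Hilbert spaces, with the same condition in both directions. We also show that for $d\ge2$ no H\"older continuous condition number that depends only on the distances between a fixed number of points yields such a characterization in all metric spaces.
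\end{abstract}

\section{Introduction}

We fix an intrinsic dimension $d\in\mathbb N$ and a real separable Banach lattice $E$ whose norm satisfies, for some $1<p\le2\le q<\infty$ and all $x,y\in E$,
\begin{equation}\label{eq:pq}
\big\|(|x|^p+|y|^p)^{1/p}\big\|^p\le\|x\|^p+\|y\|^p,\qquad
\big\|(|x|^q+|y|^q)^{1/q}\big\|^q\ge\|x\|^q+\|y\|^q .
\end{equation}
The basic example is $L_s$, $1<s<\infty$, with $p=\min(s,2)$ and $q=\max(s,2)$. Every superreflexive Banach lattice has an equivalent lattice norm of this kind \cite[Proposition~1.d.8 and Section~1.f]{LT}.

A Borel measure $\mu$ with support $\Sigma$ is \emph{$d$-regular} if $\mu(B(x,r))$ is comparable to $r^d$ for all $x\in\Sigma$ and $0<r\le\diam(\Sigma)$. It is \emph{uniformly rectifiable} if, in addition, there are $\theta,\Lambda>0$ such that each of these balls contains a set of measure at least $\theta r^d$ which is $\Lambda$-bi-Lipschitz equivalent to a subset of $\R^d$. This agrees with the usual definition by Lipschitz images \cite[Corollary~1.2]{Sch09}. Neither notion is affected by renorming.

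Our aim is to detect uniform rectifiability by least squares (LS) errors with respect to $d$-flats, and by averages of a function of $d+2$ points. The first task is to decide what should play the role of the squared distance. We view $A=(A_1,\dots,A_d)\in E^d$ as a linear map from $\R^d$ to $E$, write $|A|=(\sum_iA_i^2)^{1/2}\in E$, and for $h\in E$ set
\begin{equation}\label{eq:g}
G(A,h)=\big\|(|A|^2+h^2)^{1/2}\big\|^2-\big\||A|\big\|^2,\qquad g(A,h)=\int G(AT,h)\di\nu(T).
\end{equation}
Here $\nu$ is the probability measure on the $d\times d$ matrices of operator norm at most $1$ whose density is proportional to $|\det T|^q$. A \emph{frame} of a $d$-flat $L$ is a map $A$ onto the direction space of $L$ with $|u|\le\|Au\|\le d\,|u|$ for all $u\in\R^d$. Frames exist by John's theorem. Our substitute for $\dist^2(x,L)/r^2$ is
\[
\delta_r(x,L)=\inf\big\{g\big(A,(x-z)/r\big):\ z\in L,\ A\text{ a frame of }L\big\}.
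\]
It defines a scaled LS error, which we call the \emph{flatness} of $\mu$ in $B(x,r)$, and a geometric condition number (GCN) of a simplex $X=(x_0,\dots,x_{d+1})$:
\[
\gamma(x,r)=\inf_L\frac1{r^d}\int_{B(x,r)}\delta_r(y,L)\di\mu(y),\qquad
\clat^2(X)=\frac{\diam^2(X)}{d+2}\,\inf_L\sum_{i=0}^{d+1}\delta_{\diam(X)}(x_i,L).
\]
The main result, Theorem~\ref{thm:main}, states that for a $d$-regular measure on $E$ each of the following two estimates is equivalent to uniform rectifiability:
\begin{align}
\int_{B(z,t)}\int_0^t\gamma(x,r)\,\frac{\mathrm dr}{r}\di\mu(x)&\le C\,t^d\quad\text{for all }z\in\Sigma,\ t>0,\label{eq:flat}\\
\int_{B(z,t)^{d+2}}\frac{\clat^2(X)}{\diam(X)^{d(d+1)+2}}\di\mu^{d+2}(X)&\le C\,t^d\quad\text{for all }z\in\Sigma,\ t>0.\label{eq:curv}
\end{align}

When $E=L_2$ we have $g(A,h)=\|h\|^2$. Then $\gamma$ is the square of the usual $\beta_2$ number and $\clat$ is the GCN $c_{\mathrm{dls}}$ of Lerman and Whitehouse~\cite{LW}. In this case \eqref{eq:flat} is the geometric lemma of David and Semmes~\cite{DS91} (see also \cite{Hyde}), and its equivalence with curvature estimates is the subject of \cite{LW1,LW2}. When $E=L_s$, $A$ is a frame and $\|h\|\le1$, a direct computation shows that $g(A,h)$ is comparable to $\int(|A|+|h|)^{s-2}h^2$. Thus $\gamma$ is a weighted LS error whose weight is supplied by the flat itself.

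Earlier work in Banach spaces used powers of the ordinary distance. For curves in $\ell_s$, Badger and McCurdy~\cite{BM} proved a sufficient condition for rectifiability with exponent $\min(s,2)$ and a necessary one with exponent $\max(s,2)$. They showed that both are sharp, and traced the gap to the dependence of the triangle excess on direction. For $d\ge2$ and general measures in non-Hilbert spaces, Edelen, Naber and Valtorta~\cite{ENV} proved a sufficient condition with exponent $1$. They also showed that the pointwise Pythagorean estimate behind larger exponents fails. Bate, Hyde and Schul~\cite{BHS} characterized uniform rectifiability in all metric spaces by a bilateral condition, which counts the balls that are far from normed balls and does not sum their errors. For $d\ge2$ we know of no earlier characterization by summed LS errors or by curvature in a Banach space that is not isomorphic to a Hilbert space.

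The GCN $\clat$ uses more than the distances between the vertices. Lerman and Whitehouse proposed developing GCNs in metric spaces~\cite{LW}, and asked for curvatures that characterize uniform rectifiability in non-Euclidean metric spaces when $d>1$ \cite{LW2}. For $d=1$ the triangle excess does this in every metric space, by work of Hahlomaa and Schul \cite{Hah,Sch07,Sch09} (see also \cite{FV}). Theorem~\ref{thm:metric} shows that for $d\ge2$ no H\"older continuous GCN of the distances has this universal property, however many points it uses. If its curvature integral is finite on balls of all $d$-dimensional normed spaces, then it satisfies the analogue of \eqref{eq:curv} on one fixed purely unrectifiable space.

Several of our tools have a history. The passage between LS errors and GCNs follows the $d$-separation argument of \cite{LW,LW2}. The stopping times and the treatment of big pieces follow \cite{DS91,DS93}. Proposition~\ref{prop:dor} is an estimate of Dorronsoro type \cite{Dor,HN}, proved by telescoping a convex function as in \cite{Pis}. In $L_s$, the rules of Lemma~\ref{lem:g} correspond to those for shifted $N$-functions~\cite{DE}. The volume in Section~\ref{sec:vol} is derived from an energy as in \cite{LyW}, and its projection comes from Lewis' lemma~\cite{Lew}. The new point is that one quantity, $g$, is small enough to be summable along Lipschitz maps and large enough to control the growth of this volume.

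\subsection{Structure of This Paper}
Section~\ref{sec:not} fixes notation, and Section~\ref{sec:g} develops the calculus of $g$ and $\delta_r$. In Section~\ref{sec:main} we state the main theorem and prove that \eqref{eq:flat} and \eqref{eq:curv} are equivalent. Section~\ref{sec:nec} derives \eqref{eq:flat} from uniform rectifiability, and Section~\ref{sec:suf} proves the converse. Section~\ref{sec:metric} treats metric spaces and can be read independently. Section~\ref{sec:disc} discusses the scope of the results.

\section{Notational Conventions}\label{sec:not}

\subsection{Comparisons}
We write $a\lesssim b$ if $a\le Cb$, and $a\approx b$ if also $b\lesssim a$. The constants depend only on $d$, $p$, $q$, the regularity constant of $\mu$, and the parameters named in the hypotheses. Balls are closed unless stated otherwise, and $\Leb^d$ is Lebesgue measure. Through Section~\ref{sec:suf}, $\mu$ is a $d$-regular measure on $E$.

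Expressions such as $|A|$ are understood through Krivine's calculus \cite[Section~1.d]{LT}, which is pointwise in function spaces. Inequalities between homogeneous expressions that hold for real numbers also hold in $E$. In particular, with $\|\cdot\|$ also denoting operator norms,
\begin{equation}\label{eq:kriv}
|Au|\le|u|\,|A|,\qquad \|A\|\le\big\||A|\big\|\le d\|A\|,\qquad |\det T|\,|A|\le|AT|\le|A|\ \text{ if }\|T\|\le1 .
\end{equation}

\subsection{Frames and Simplices}
We call $A\in E^d$ an \emph{$M$-frame} if $|u|/M\le\|Au\|\le M|u|$ for all $u$. A $d$-simplex $X=(x_0,\dots,x_d)$ is \emph{$M$-separated at scale $r$} if $A_X=((x_i-x_0)/r)_{i=1}^d$ is an $M$-frame. Its affine span is denoted by $L[X]$.

If $L'$ is a flat of dimension less than $d$ and $0<\omega\le1$, then
\begin{equation}\label{eq:tube}
\mu\{y\in B(x,r):\dist(y,L')\le\omega r\}\lesssim\omega r^d,
\end{equation}
since this set is covered by $C\omega^{1-d}$ balls of radius $2\omega r$.

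\begin{lemma}\label{lem:sep}
If $F\subseteq B(x,Nr)$ and $\mu(F)\ge r^d/N$, then at least half of the $\mu^{d+1}$-measure of $F^{d+1}$ consists of simplices that are $M$-separated at scale $r$, where $M\lesssim1$.
\end{lemma}
\begin{proof}
By \eqref{eq:tube} with $\omega$ small, at least half of the simplices satisfy $\dist(x_i,L[x_0,\dots,x_{i-1}])>\omega r$ for every $i\ge1$. For these, estimating the coordinates of $u$ from last to first gives $|u|\lesssim\|A_Xu\|$.
\end{proof}

\subsection{Dyadic Cubes}
We use Christ's cubes~\cite{Chr}. For each power $\ell\le\diam(\Sigma)$ of $2$ there is a partition of $\Sigma$, up to a null set, into cubes $Q$ of size $\ell(Q)=\ell$, and these partitions are nested. There are points $x_Q$ and a constant $C_0\ge1$ such that, for $0<\tau<1$,
\begin{gather}
\Sigma\cap B(x_Q,\ell(Q)/C_0)\subseteq Q\subseteq B(x_Q,C_0\ell(Q)),\label{eq:cube}\\
\mu\{x\in Q:\dist(x,\Sigma\setminus Q)\le\tau\ell(Q)\}\le C_0\tau^{1/C_0}\mu(Q).\label{eq:bdry}
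\end{gather}
The ratio $2$ is obtained by repeating generations. Cubes of different sizes are regarded as different even if they agree as sets, and $Q\subseteq R$ includes the requirement $\ell(Q)\le\ell(R)$.

\section{The Lattice Distance to $d$-Flats and Its Properties}\label{sec:g}

\subsection{Second Differences}
The function $\Phi(A)=\big\||A|\big\|^2$ is convex on $E^d$. Put
\[
S(A,H)=\tfrac12\big(\Phi(A+H)+\Phi(A-H)\big)-\Phi(A).
\]
The lattice structure enters through part (b) of the next lemma: up to constants, $S(A,H)$ depends on $H$ only through $|H|$.

\begin{lemma}\label{lem:g}
The function $G(A,h)$ is nondecreasing in $|h|$ and has the following properties.
\begin{enumerate}
\item[(a)] $G(A,th)\le t^qG(A,h)$ for $t\ge1$.
\item[(b)] $S(A,H)\approx G(A,|H|)$.
\item[(c)] $G(A,\mathbb Eh)\lesssim\mathbb E\,G(A,h)$ for every bounded random vector $h$. Moreover, $G(A,h+h')\lesssim G(A,h)+G(A,h')$ and $G(A,|H|)\approx\sum_iG(A,H_i)$.
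\item[(d)] $G(A+H,h)\lesssim G(A,|H|)+G(A,h)$.
\item[(e)] $\|h\|^q\lesssim G(A,h)\lesssim\|h\|^p$ if $\|A\|,\|h\|\le M$. Always $G(A,h)\ge\|h\|^2-\Phi(A)$.
\item[(f)] $\Phi$ is differentiable, and $\Phi(A+H)-\Phi(A)-\Phi'(A)H\gtrsim G(A,|H|)$.
\end{enumerate}
Monotonicity and properties (a), (c), (d), (e) also hold for $g$. In addition,
\begin{enumerate}
\item[(g)] $g(AU,h)\approx g(A,h)$ if $\|U\|,\|U^{-1}\|\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $y_t=(|A|^2+t^2h^2)^{1/2}$. For real numbers,
\[
y_t^q-y_0^q=t^2\int_0^{h^2}\tfrac q2\,(|A|^2+t^2v)^{q/2-1}\di v\le t^q(y_1^q-y_0^q).
\]
Hence $(t^{-q}y_t^q+(1-t^{-q})y_0^q)^{1/q}\le y_1$ in $E$. By \eqref{eq:pq} and the inequality between power means, $t^{-q}\|y_t\|^2+(1-t^{-q})\|y_0\|^2\le\|y_1\|^2$. This is (a).

(b) The two-point inequality of Bonami~\cite{Bon} gives, for $a,b\in\R^d$,
\[
\Big(\frac{|a+b|^p+|a-b|^p}2\Big)^{2/p}\ge|a|^2+(p-1)|b|^2,\qquad
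\Big(\frac{|a+b|^q+|a-b|^q}2\Big)^{2/q}\le|a|^2+(q-1)|b|^2 .
\]
(The vector case follows from the scalar one because the noise operator is an average.) The quadratic mean of the two numbers $\||A\pm H|\|$ lies between their $p$-mean and their $q$-mean. Thus \eqref{eq:pq} yields
\[
G(A,\sqrt{p-1}\,|H|)\le S(A,H)\le G(A,\sqrt{q-1}\,|H|),
\]
and we apply (a).

(c) By (b), $G(A,h)$ is comparable to the convex function $h\mapsto S(A,(h,0,\dots,0))$. This gives the first claim. The others follow from it, (a), and $|H_i|\le|H|\le\sum_i|H_i|$.

(d) Subtracting a supporting affine function at $A$ from $\Phi(A+\cdot)$ leaves a function $\psi\ge0$ with $\psi(H)\le\psi(H)+\psi(-H)=2S(A,H)$. Therefore
\[
S(A+H,H')\le\tfrac12\big(\psi(H+H')+\psi(H-H')\big)\le S(A,H+H')+S(A,H-H').
\]
Take $H'=(h,0,\dots,0)$ and use (b) and (c).

(e) With $a=\||A|\|$, \eqref{eq:pq} gives $(a^q+\|h\|^q)^{1/q}\le\|y_1\|\le(a^p+\|h\|^p)^{1/p}$, and the claims follow.

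(f) A continuous convex function with $S(A,H)=O(\|H\|^p)$ is differentiable at $A$. For a convex function $\varphi$ on $\R$,
\[
\varphi(a+b)+\varphi(a-b)-2\varphi(a)=\int(b-|t-a|)_+\di\varphi'(t)\qquad(b>0).
\]
Since $1-|t|\le\frac32-|t-\frac12|$, we obtain from this, (a) and (b) that
\[
S(A,H)\le S(A+\tfrac12H,\tfrac32H)\lesssim S(A+\tfrac12H,\tfrac12H)\le\tfrac12\psi(H).
\]

The assertions about $g$ follow by integration in $T$, using $|HT|\le|H|$ in (d). For (g), let $U'=U/M$. Homogeneity and the substitution $T\mapsto U'T$ give
\[
g(AU,h)\le M^2g(AU',h)\le M^2|\det U'|^{-q-d}g(A,h).
\]
The reverse inequality follows by using $U^{-1}$.
\end{proof}

\subsection{Comparing Two Flats}
By (a) and (g), if $A$ is any $M$-frame of $L$ and $r'\approx r$, then
\begin{equation}\label{eq:any}
\delta_r(x,L)\approx\min_{z\in L}g\big(A,(x-z)/r'\big).
\end{equation}
We use this without further mention. By (e) and monotonicity,
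\begin{equation}\label{eq:size}
\min\{1,\dist(x,L)/r\}^q\lesssim\delta_r(x,L)\lesssim(\dist(x,L)/r)^p,
\end{equation}
where the upper bound requires $\dist(x,L)\lesssim r$. The functions $\delta_r$, $\gamma$ and $\clat$ are upper semicontinuous where defined, hence Borel.

\begin{lemma}\label{lem:transfer}
Let $X=(x_0,\dots,x_d)$ be $M$-separated at scale $r$, let $L$ be a $d$-flat, and put $\epsilon=\sum_i\delta_r(x_i,L)$. Then
\[
\delta_r(y,L)+\epsilon\approx\delta_r(y,L[X])+\epsilon\qquad\text{for all }y\in B(x_0,Mr).
\]
\end{lemma}
\begin{proof}
Assume $r=1$. Take a frame $A$ of $L$ and points $z_i\in L$ such that $h_i=x_i-z_i$ satisfies $g(A,h_i)\lesssim\epsilon$. We have $\delta_1(y,L[X])\lesssim1$ and $\delta_1(y,L)\lesssim g(A,y-x_0)+g(A,h_0)\lesssim1+\epsilon$. So we may assume that $\epsilon$ is small.

Then $\|h_i\|\lesssim\epsilon^{1/q}$, so $A'=(z_i-z_0)_{i=1}^d$ is a $2M$-frame of $L$, and $g(A',|A_X-A'|)\lesssim\epsilon$. By (d), $g(A_X,h)\lesssim g(A',h)+\epsilon$ for all $h$. In particular $g(A_X,|A_X-A'|)\lesssim\epsilon$, and a second use of (d) gives
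\[
g(A_X,h)+\epsilon\approx g(A',h)+\epsilon\qquad\text{for all }h\in E.
\]
For bounded $u$, the points $x_0+A_Xu$ and $z_0+A'u$ differ by a bounded linear combination of the $h_i$. Hence
\[
g(A_X,y-x_0-A_Xu)+\epsilon\approx g(A',y-z_0-A'u)+\epsilon .
\]
By (e), both sides attain their minima at bounded $u$. The lemma follows.
\end{proof}

\section{The Main Theorem and the Comparison of Flatness with Curvature}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $E$ be a separable Banach lattice satisfying \eqref{eq:pq}, and let $\mu$ be a $d$-regular measure on $E$. The following statements are equivalent:
\begin{enumerate}
\item $\mu$ is uniformly rectifiable.
\item The flatness of $\mu$ satisfies \eqref{eq:flat}.
\item The GCN $\clat$ satisfies \eqref{eq:curv}.
\end{enumerate}
The constants in each statement are controlled by those in any other one, together with $d$, $p$, $q$ and the regularity constant of $\mu$.
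\end{theorem}

We start with a comparison at a single scale. Write $\kappa(X)=\clat^2(X)/\diam^2(X)$, fix a sufficiently large $M\ge4$, and let
\[
\mathcal W(x,r)=\{X\in B(x,r)^{d+2}:\diam(X)\ge r/M\}.
\]

\begin{proposition}\label{prop:single}
If $x\in\Sigma$ and $0<r\le\diam(\Sigma)$, then
\[
r^{-d(d+2)}\int_{\mathcal W(x,r)}\kappa\di\mu^{d+2}\approx\gamma(x,r).
\]
The inequality $\lesssim$ holds for all $r>0$.
\end{proposition}
\begin{proof}
On $\mathcal W(x,r)$ we have $\kappa(X)\lesssim\sum_i\delta_r(x_i,L)$ for every $L$, and integration gives $\lesssim$. Conversely, let $X'\in B(x,r)^{d+1}$ be $M$-separated at scale $r$ and let $y\in B(x,r)$. Then $(X',y)\in\mathcal W(x,r)$. Taking the infimum over $L$ in Lemma~\ref{lem:transfer} gives $\delta_r(y,L[X'])\lesssim\kappa(X',y)$. Hence $r^d\gamma(x,r)\lesssim\int_{B(x,r)}\kappa(X',y)\di\mu(y)$. We integrate over $X'$ and use Lemma~\ref{lem:sep}.
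\end{proof}

For $X\in\Sigma^{d+2}$ with $D=\diam(X)>0$,
\[
\int\!\!\int_0^\infty\mathbf 1_{\mathcal W(x,r)}(X)\,r^{-d(d+2)}\,\frac{\mathrm dr}r\di\mu(x)\approx D^{-d(d+1)}.
\]
Indeed, the indicator vanishes unless $D/2\le r\le MD$ and $x\in B(x_0,r)$, and it equals $1$ if $2D\le r\le4D$ and $x\in B(x_0,D)$. Also $\gamma(x,r)\lesssim\mu(B(x,r))/r^d$, so the scales $r>\diam(\Sigma)$ contribute at most $Ct^d$ to \eqref{eq:flat}. Proposition~\ref{prop:single} and Fubini's theorem now show that \eqref{eq:flat} and \eqref{eq:curv} are equivalent.

For the remaining implications we discretize. Fix $K\ge6C_0$ and put $\gamma(Q)=\gamma(x_Q,K\ell(Q))$. We have $\gamma\lesssim1$, and $\gamma(x,r)\lesssim\gamma(x',r')$ whenever $B(x,r)\subseteq B(x',r')$ and $r'\approx r$. Consequently, for any such $K$, \eqref{eq:flat} is equivalent to
\begin{equation}\label{eq:dyadic}
\sum_{Q\subseteq R}\gamma(Q)\mu(Q)\lesssim\mu(R)\qquad\text{for all cubes }R.
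\end{equation}

\section{Upper Bounds on the Flatness}\label{sec:nec}

In this section we deduce \eqref{eq:dyadic} from uniform rectifiability.

\subsection{Affine Approximation of Lipschitz Maps}
Let $f:\R^d\to E$ be $M$-Lipschitz and vanish outside $B(0,M)$. For $k\ge0$ let $\sigma_k$ be the uniform probability measure on $B(0,2^{-k})$, and put
\[
f_k=(\sigma_k*\sigma_{k+1}*\cdots)*f,\qquad F_k=Df_k,\qquad a_{k,u}(w)=f_k(u)+F_k(u)(w-u).
\]
The infinite convolution is a smooth compactly supported density. Thus $f_k$ is smooth, $\|F_k\|\le M$, $f_k=\sigma_k*f_{k+1}$, and $f_k\to f$ uniformly. Define
\[
\Omega_k(u)=\fint_{B(u,2^{-k})}g\big(F_k(u),2^k(f(w)-a_{k,u}(w))\big)\di w .
\]

\begin{proposition}\label{prop:dor}
$\sum_{k\ge0}\int_{\R^d}\Omega_k(u)\di u\lesssim1$.
\end{proposition}
\begin{proof}
For maps $F,F':\R^d\to E^d$ write $F^z=F(\cdot+z)$ and $[F,F']=\int g(F,|F-F'|)\di u$. By Lemma~\ref{lem:g}(c),(d), this bracket is symmetric and satisfies the triangle inequality, both up to constants. By repeated bisection, the triangle inequality along a chain of $n$ steps holds with a factor $Cn^C$. Put
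\[
\Delta_k=\int[F_k,F_{k+1}^z]\di\sigma_k(z).
\]

Fix $T$ with $\|T\|\le1$. Since $F_k=\int F_{k+1}^z\di\sigma_k(z)$, Lemma~\ref{lem:g}(f),(a) and \eqref{eq:kriv} give the pointwise estimate
\[
\int\Phi(F_{k+1}^zT)\di\sigma_k(z)-\Phi(F_kT)\gtrsim|\det T|^q\int G\big(F_kT,|F_{k+1}^z-F_k|\big)\di\sigma_k(z).
\]
After integration in $u$ the left side telescopes in $k$, and $\int\Phi(F_kT)\di u\lesssim1$. Integrating in $T$ with respect to Lebesgue measure, we obtain
\begin{equation}\label{eq:tele}
\sum_k\Delta_k\lesssim1 .
\end{equation}

If $|z|\le2^{-k}$, then for every $w$,
\[
[F_{k+1},F_{k+1}^z]=[F_{k+1}^w,F_{k+1}^{w+z}]\lesssim[F_k,F_{k+1}^w]+[F_k,F_{k+1}^{w+z}].
\]
Averaging over $w\in B(-z/2,2^{-k-1})$ shows that $[F_{k+1},F_{k+1}^z]\lesssim\Delta_k$. By the definition of $\Delta_k$ and the triangle inequality, $[F_k,F_{k+1}^z]\lesssim\Delta_k$ for \emph{every} $|z|\le2^{1-k}$. For these $z$ and all $j\ge k$ it follows that
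\begin{equation}\label{eq:chain}
[F_k,F_k^z]\lesssim\Delta_k,\qquad[F_k,F_{j+1}^z]\lesssim(j-k+1)^C\sum_{i=k}^j\Delta_i .
\end{equation}

Let $|z|\le2^{-k}$. We write $f=f_k+\sum_{j\ge k}(f_{j+1}-\sigma_j*f_{j+1})$. Since $\sigma_j$ has mean zero,
\begin{multline*}
f(u+z)-a_{k,u}(u+z)=\int_0^1\big(F_k(u+tz)-F_k(u)\big)z\di t\\
-\sum_{j\ge k}\int\!\!\int_0^1\big(F_{j+1}(u+z+tw)-F_k(u)\big)w\di t\di\sigma_j(w).
\end{multline*}
Multiply by $2^k$ and apply Lemma~\ref{lem:g}(a),(c), giving the $j$-th term the weight $2^{k-j}$. By \eqref{eq:kriv} and \eqref{eq:chain},
\[
\int\Omega_k\di u\lesssim\sum_{j\ge k}2^{k-j}(j-k+1)^C\sum_{i=k}^j\Delta_i .
\]
We sum over $k$ and use \eqref{eq:tele}.
\end{proof}

\subsection{From Lipschitz Maps to Measures}
Let $\mu$ be uniformly rectifiable and let $R$ be a cube. By rescaling assume $\ell(R)=1$. There are a compact set $\Gamma\subseteq R$ with $\mu(\Gamma)\gtrsim1$ and a $\Lambda$-bi-Lipschitz map $f$ from a compact subset of $\R^d$ onto $\Gamma$, where $\Lambda\ge1$. After translations, Whitney extension and multiplication by a cutoff, $f$ is as in Proposition~\ref{prop:dor} with $M\lesssim1$. Put $t(y)=\dist(y,\Gamma)$ and $r_k=2^{-k}/(4\Lambda)$. For $x\in\Gamma$ with bi-Lipschitz preimage $u$, we claim that
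\begin{equation}\label{eq:piece}
\gamma(x,r_k)\lesssim\epsilon_k(x):=\Omega_k(u)+r_k^{-d}\int_{B(x,r_k)}\big(t(y)/r_k\big)^p\di\mu(y).
\end{equation}

Write $A=F_k(u)$ and $a=a_{k,u}$, and define the continuous functions
\[
\omega(w)=g\big(A,2^k(f(w)-a(w))\big),\qquad\psi(y)=\min_{|w-u|\le2^{-k}}g\big(A,2^k(y-a(w))\big).
\]
For $y\in B(x,r_k)$ let $v(y)$ be the preimage of a nearest point of $\Gamma$. Every $w\in B(v(y),t(y))$ satisfies $|w-u|<2^{-k}$ and $\|y-f(w)\|\lesssim t(y)$. Hence, for a suitable $C$,
\[
\psi_0(y):=C^{-1}\psi(y)-(t(y)/r_k)^p\le\omega(w)\qquad\text{for all }w\in B(v(y),t(y)).
\]
For $\lambda>0$ consider the open set $O=\{w:|w-u|<2^{-k},\ \omega(w)>\lambda\}$. If $\psi_0(y)>\lambda$, then $s(y):=\dist(v(y),\R^d\setminus O)>t(y)$. Among the open balls with centers $v(y)$ and radii $s(y)$, Vitali's lemma selects disjoint ones, with centers $v_i$ and radii $s_i$, such that each ball meets a selected ball of at least half its radius. Then every such $y$ lies in some $B(f(v_i),Cs_i)$. Therefore
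\[
\mu\{y\in B(x,r_k):\psi_0(y)>\lambda\}\lesssim\sum_is_i^d\lesssim\Leb^d(O).
\]
Integration in $\lambda$ gives $r_k^{-d}\int_{B(x,r_k)}\psi\di\mu\lesssim\epsilon_k(x)$.

This proves \eqref{eq:piece} provided that $A$ is a $C$-frame. Since $\gamma\lesssim1$, we may assume that $\epsilon=\epsilon_k(x)$ is small. Then half of the measure of $B(x,r_k)$ lies within $C\epsilon^{1/q}r_k$ of $a(B(u,2^{-k}))$. For any unit vector $e$, that half lies within $C(\|Ae\|+\epsilon^{1/q})r_k$ of the flat $a(u+e^\perp)$. By \eqref{eq:tube}, $\|Ae\|\gtrsim1$, as required.

The image of $\mu|_\Gamma$ under $x\mapsto u$ is at most $C\Leb^d$, by upper regularity. Proposition~\ref{prop:dor} and Fubini's theorem thus give
\[
\int_\Gamma\sum_k\gamma(x,r_k)\di\mu(x)\lesssim1+\int_{\{t\le1\}}\ \sum_{k:\,r_k\ge t(y)}\big(t(y)/r_k\big)^p\di\mu(y)\lesssim1 .
\]
By Chebyshev's inequality there are $N,\theta'>0$, independent of $R$, such that $\sum_{Q:\,x\in Q\subseteq R}\gamma(Q)\le N$ on a subset of $R$ of measure at least $\theta'\mu(R)$.

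We finish with the John--Nirenberg argument of \cite{DS93}. The maximal cubes $Q$ with $\sum_{Q\subseteq P\subseteq R}\gamma(P)>N$ have total measure at most $(1-\theta')\mu(R)$. The cubes of $R$ contained in none of them contribute at most $N\mu(R)$ to \eqref{eq:dyadic}. Iterating inside the maximal cubes gives \eqref{eq:dyadic} with constant $N/\theta'$.

\section{Uniform Rectifiability from Bounds on the Flatness}\label{sec:suf}

We now assume \eqref{eq:dyadic}. The difficulty is to show that the approximating flats seldom turn far from their initial position. We do so by gluing them into a graph and estimating its volume.

\subsection{A Volume Adapted to $g$}\label{sec:vol}
The function $W(A)=(\int\Phi(AT)\di\nu(T))^{1/2}$ is a norm on $E^d$, comparable to $\|A\|$ by \eqref{eq:kriv}. It satisfies $W(AO)=W(A)$ for orthogonal $O$. By Lemma~\ref{lem:g}(b),
\begin{equation}\label{eq:Sbar}
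\bar S(A,H):=\tfrac12\big(W^2(A+H)+W^2(A-H)\big)-W^2(A)\lesssim g(A,|H|).
\end{equation}
In particular $W$ is differentiable away from $0$. Define the upper semicontinuous function
\[
\Vol(A)=\inf\{W(AU)^d:|\det U|=1\},
\]
and note that $\Vol(AU)=|\det U|\Vol(A)$ for invertible $U$.

\begin{lemma}\label{lem:cal}
For every $d$-dimensional subspace $V\subseteq E$ there are a $C$-frame $Z$ of $V$ and a linear map $\pi:E\to\R^d$ with $\|\pi\|\le C$, $\pi Z=I$ and $\Vol(Z)=1$, such that
\begin{equation}\label{eq:cal}
|\det(\pi A)|\le\Vol(A)\qquad\text{for all }A\in E^d.
\end{equation}
If $A=A'+H$, where $A'$ is an $M$-frame of $V$ and $\|H\|\le1$, and if $\varsigma$ is the sign of $\det(\pi A')$, then
\begin{equation}\label{eq:excess}
\Vol(A)-\varsigma\det(\pi A)\lesssim g(Z,|H|).
\end{equation}
\end{lemma}
\begin{proof}
For a basis of $V$ the infimum defining $\Vol$ is attained. Hence there is a basis $Z$ with $W(Z)=\Vol(Z)=1$. Let $\xi=W'(Z)$, so that $|\xi(H)|\le W(H)$ and $\xi(Z)=1$. Define $\pi$ by the identity $\tr(\pi H)=d\cdot\xi(H)$. Then $\|\pi\|\lesssim1$. The nonnegative function $U\mapsto W(ZU)^d-\det U$ vanishes at $I$. Differentiating there gives $\tr(\pi ZU)=\tr U$ for all $U$. Thus $\pi Z=I$, and $Z$ is a $C$-frame.

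Given $A$, choose an orthogonal $O$ with $\pi AO$ symmetric and positive semidefinite. The arithmetic-geometric mean inequality gives $|\det(\pi A)|^{1/d}\le\xi(AO)\le W(A)$. Replacing $A$ by $AU$ proves \eqref{eq:cal}.

For \eqref{eq:excess}, multiplication on the right by $(\pi A')^{-1}$ reduces us to $A'=Z$ and $\|H\|\lesssim1$. Since $W(Z\pm H)\ge|1\pm\xi(H)|$, we have $\xi(H)^2\le\bar S(Z,H)$ for all $H$. Apply this and \eqref{eq:Sbar} to the tuples whose only nonzero entry is some $H_j$. We obtain $\|\pi H\|^2\lesssim g(Z,|H|)$, and so
\[
\det(I+\pi H)\ge1+\tr(\pi H)-Cg(Z,|H|).
\]
By convexity, $0\le W^2(Z+H)-1-2\xi(H)\le2\bar S(Z,H)$. Hence
\[
\Vol(Z+H)\le W(Z+H)^d\le1+\tr(\pi H)+Cg(Z,|H|).\qedhere
\]
\end{proof}

\subsection{The Stopping Time Construction}
Fix a cube $Q_0$ and consider only its subcubes. Adding $\ell(Q)/\ell(Q_0)$ to $\gamma(Q)$ preserves \eqref{eq:dyadic} and makes $\gamma(Q)$ positive. We may then choose flats $L_Q$ with
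\[
\int_{B(x_Q,K\ell(Q))}\delta_{\ell(Q)}(y,L_Q)\di\mu(y)\lesssim\gamma(Q)\ell(Q)^d .
\]
Let $V_Q$ be the direction space of $L_Q$, and let $Z_Q,\pi_Q$ be given by Lemma~\ref{lem:cal}. The constant $K$ is specified in Section~\ref{sec:graph}. Implicit constants may depend on it, and a small $\eta>0$ is chosen last.

We record two facts. First, if $\gamma(Q)\le\eta$, then
\begin{equation}\label{eq:sup}
\dist(y,L_Q)\lesssim\eta^{1/(d+q)}\ell(Q)\qquad\text{for }y\in\Sigma\cap B(x_Q,K\ell(Q)/2).
\end{equation}
Indeed, if this distance is at least $2t\ell(Q)$ with $t\le1$, then integrating \eqref{eq:size} over $B(y,t\ell(Q))$ gives $t^{d+q}\lesssim\eta$.

Second, suppose that $1/K\le\ell(P)/\ell(Q)\le K$ and $\|x_P-x_Q\|\le\frac K2\max(\ell(P),\ell(Q))$. Then
\begin{equation}\label{eq:nbr}
\delta_{\ell(Q)}(y,L_Q)\lesssim\gamma(P)+\gamma(Q)\qquad\text{for }y\in L_P\text{ with }\|y-x_Q\|\lesssim\ell(Q).
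\end{equation}
To see this, note that the smaller cube lies in both balls used to choose $L_P$ and $L_Q$. By Lemma~\ref{lem:sep} and Chebyshev's inequality it contains a separated simplex whose vertices have errors $\lesssim\gamma(P)$ with respect to $L_P$ and $\lesssim\gamma(Q)$ with respect to $L_Q$. Two applications of Lemma~\ref{lem:transfer} give \eqref{eq:nbr}.

Let $R$ be a cube with $\gamma(R)\le\eta$. Put $\pi=\pi_R$ and $J(Q)=|\det(\pi Z_Q)|$, so that $J(R)=1$. Let $\Stop(R)$ consist of the maximal cubes $Q\subseteq R$ of one of the following types:
\begin{itemize}
\item[(I)] $\sum_{Q\subseteq P\subseteq R}\gamma(P)>\eta$;
\item[(II)] condition (I) fails and $J(Q)<1/2$.
\end{itemize}
Let $\T$ consist of the stopping cubes of type (II) and the subcubes of $R$ contained in no stopping cube. Then
\begin{equation}\label{eq:tree}
\sum_{Q\in\T}\gamma(Q)\mu(Q)\le\eta\,\mu(R).
\end{equation}

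There is $C_1\ge\max(1,\|\pi\|)$, independent of $K$, such that $\|v\|\le C_1|\pi v|$ for all $Q\in\T$ and $v\in V_Q$. If $J(Q)\ge1/2$, this follows from Cramer's rule. If $Q$ has type (II), then by \eqref{eq:sup} and \eqref{eq:nbr} each unit vector of $V_Q$ is within $C\eta^{1/q}$ of the direction space of its parent, so for small $\eta$ it suffices to double the constant. We deduce that
\begin{equation}\label{eq:cone}
\|x-y\|\le2C_1|\pi(x-y)|\qquad\text{if }x\in Q\in\T,\ y\in R,\ \|x-y\|\ge\frac{\ell(Q)}{2C_0}.
\end{equation}
Indeed, the largest cube $P$ with $Q\subseteq P\subseteq R$ and $\ell(P)\le2C_0\|x-y\|$ satisfies $\|x-y\|\le2C_0\ell(P)$. By \eqref{eq:sup}, both points are within $C\eta^{1/(d+q)}\|x-y\|$ of $L_P$.

\subsection{Control of the Cubes of Type (II)}\label{sec:graph}

\begin{proposition}\label{prop:II}
If $\eta$ is small enough, then the cubes of type (II) in $\Stop(R)$ have total measure at most $\mu(R)/2$.
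\end{proposition}
\begin{proof}
Put $b=4C_0C_1$ and $K=12b^2$. For $Q\in\T$ let $u_Q=\pi x_Q$, and let $a_Q:\R^d\to L_Q$ be the inverse of $\pi|_{L_Q}$. Its derivative $Da_Q=Z_Q(\pi Z_Q)^{-1}$ is a $C_1$-frame of $V_Q$. Let $U_Q$ be the open ball with center $u_Q$ and radius $\frac32b\,\ell(Q)$. Choose a smooth $\chi_Q:\R^d\to[0,1]$, compactly supported in $U_Q$, with $\chi_Q=1$ on $B(u_Q,b\,\ell(Q))$ and $|\nabla\chi_Q|\lesssim1/\ell(Q)$. If $P\in\T$ is a child of $Q$, then $|u_P-u_Q|\le b\,\ell(Q)/4$, so $\chi_Q=1$ on $U_P$.

Call $P,Q\in\T$ \emph{neighbors} if $U_P$ meets $U_Q$ and their sizes differ by a factor of at most $2b^2$. By \eqref{eq:cone}, neighbors satisfy $\|x_P-x_Q\|\le6bC_1\max(\ell(P),\ell(Q))$. Thus \eqref{eq:nbr} applies to them, and by regularity each cube has boundedly many neighbors. Let $\gamma^*(Q)$ be the sum of $\gamma(P)$ over the neighbors of $Q$, including $Q$ itself.

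\emph{Step 1: combinations of neighboring flats.} Suppose that on an open subset of $U_Q$ a map has the form
\begin{equation}\label{eq:form}
f=\sum_P\psi_Pa_P,\qquad\psi_P\ge0,\quad\sum_P\psi_P=1,\quad|\nabla\psi_P|\lesssim1/\ell(Q),
\end{equation}
where $P$ runs over the neighbors of $Q$. We claim that at each point of this set $Df=A'+H$, where $A'$ maps into $V_Q$ and
\begin{equation}\label{eq:split}
g(Z_Q,|H|)\lesssim\gamma^*(Q),\qquad\|A'-Da_Q\|+\|H\|\lesssim\eta^{1/q}.
\end{equation}
For $u\in U_Q$ the point $a_P(u)$ is within $C\ell(Q)$ of $x_Q$, by \eqref{eq:sup}. So \eqref{eq:nbr} gives
\[
\big(a_P(u)-a_Q(u)\big)/\ell(Q)=v+h,\qquad v\in V_Q,\quad g(Z_Q,h)\lesssim\gamma^*(Q)\lesssim\eta .
\]
Since $\pi(v+h)=0$, we have $\|v\|\lesssim\|h\|\lesssim\eta^{1/q}$. Subtracting this decomposition at two points $u$, we obtain one of the same kind for each column of $Da_P-Da_Q$. Now differentiate $f=a_Q+\sum_P\psi_P(a_P-a_Q)$ and use Lemma~\ref{lem:g}(a),(c). This proves \eqref{eq:split}.

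\emph{Step 2: the graph.} Fix $n$ and list the cubes of $\T$ of size at least $2^{-n}\ell(R)$ in order of nonincreasing size. Start with $f=a_R$, and at the step of $Q$ replace $f$ by
\[
\tilde f=(1-\chi_Q)f+\chi_Qa_Q .
\]
All these maps satisfy $\pi f=\mathrm{id}$, so $\Vol(Df)\ge1$ by \eqref{eq:cal}. Initially $\Vol(Df)=\Vol(Z_R)=1$, and the step of $R$ changes nothing.

Let $Q\ne R$ have parent $P$. Immediately after the step of $P$ the map equals $a_P$ on $U_Q$. From then through the step of $Q$, it is altered on $U_Q$ only by neighbors of $Q$. Hence the map $\tilde f$ produced at the step of $Q$ has the form \eqref{eq:form} on $U_Q$. For small $\eta$ the map $A'$ in \eqref{eq:split} is a $2C_1$-frame, and $\det(\pi_QA')$ has the constant sign $\varsigma$ of $\det(\pi_QDa_Q)$. The integral of a Jacobian determinant is unchanged by a compactly supported modification. Therefore \eqref{eq:excess} and \eqref{eq:cal}, both for $\pi_Q$, give
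\begin{align*}
\int_{U_Q}\Vol(D\tilde f)&\le\varsigma\int_{U_Q}\det(\pi_QD\tilde f)+C\gamma^*(Q)\ell(Q)^d\\
&=\varsigma\int_{U_Q}\det(\pi_QDf)+C\gamma^*(Q)\ell(Q)^d\le\int_{U_Q}\Vol(Df)+C\gamma^*(Q)\ell(Q)^d .
\end{align*}
Summing over the steps and using \eqref{eq:tree}, we find that the final map satisfies
\begin{equation}\label{eq:area}
\int_{\R^d}\big(\Vol(Df)-1\big)\lesssim\eta\,\mu(R).
\end{equation}

\emph{Step 3: each cube of type (II) contributes volume.} For a listed cube $Q$ of type (II), let $D_Q$ be the open ball with center $u_Q$ and radius $\ell(Q)/b$. If $P\in\T$ is disjoint from $Q$, then $|u_P-u_Q|\ge2\ell(Q)/b$ by \eqref{eq:cube} and \eqref{eq:cone}. In particular the balls $D_Q$ are disjoint. Every cube $P$ listed after $Q$ is disjoint from $Q$. If $U_P$ meets $D_Q$, then $\frac32b\,\ell(P)\ge\ell(Q)/b$, so $P$ is a neighbor of $Q$. Since the map equals $a_Q$ on $D_Q$ after the step of $Q$, the final map has the form \eqref{eq:form} there. By \eqref{eq:cal} and \eqref{eq:split},
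\[
\Vol(Df)\ge|\det(\pi_QDf)|\ge\frac1{J(Q)}-C\eta^{1/q}\ge\frac32\qquad\text{on }D_Q .
\]
As $\mu(Q)\lesssim\Leb^d(D_Q)$, \eqref{eq:area} bounds the total measure of these cubes by $C\eta\,\mu(R)$. Let $n\to\infty$.
\end{proof}

\subsection{Conclusion of the Proof of Theorem~\ref{thm:main}}
If $\gamma(R)>\eta$, define $\Stop(R)$ to be the set of children of $R$. Let $\mathcal F_0=\{Q_0\}$ and $\mathcal F_{j+1}=\bigcup_{R\in\mathcal F_j}\Stop(R)$, and let $m_j$ be the total measure of the cubes of $\mathcal F_j$. Let $\mathcal S(R)$ consist of the subcubes of $R$ that are not strictly contained in a member of $\Stop(R)$. Proposition~\ref{prop:II} and the definition of type (I) give
\[
m_{j+1}\le\frac{m_j}2+\frac1\eta\sum_{R\in\mathcal F_j}\sum_{P\in\mathcal S(R)}\gamma(P)\mu(P).
\]
A cube belongs to $\mathcal S(R)$ for at most two $R\in\bigcup_j\mathcal F_j$. By \eqref{eq:dyadic}, $\sum_jm_j\le N\mu(Q_0)$ with $N\lesssim1$. Take $n=\lceil4N\rceil$, so that $m_n\le\mu(Q_0)/4$, and take $\tau$ with $NC_0\tau^{1/C_0}=1/4$. Remove from $Q_0$ the cubes of $\mathcal F_n$, the boundary layers \eqref{eq:bdry} of all cubes of $\bigcup_j\mathcal F_j$, and the null set missed by some generation of cubes. The remaining set $F$ has measure at least $\mu(Q_0)/2$.

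We show by downward induction on $j\le n$ that for $R\in\mathcal F_j$ there is a $\Lambda_j$-bi-Lipschitz map $\phi_R:F\cap R\to\R^d$, with $\Lambda_j\lesssim1$. For $j=n$ the set is empty. Let $j<n$. For $x\in F\cap Q$ with $Q\in\Stop(R)$ put $\bar x=x_Q$ and $\ell_x=\ell(Q)$. For the other points of $F\cap R$ put $\bar x=x$ and $\ell_x=0$. If $x\ne y$ do not lie in a common stopping cube, and $\ell=\max(\ell_x,\ell_y)$, then
\[
\|x-y\|\ge\tau\ell,\qquad\|\bar x-\bar y\|\ge\ell/C_0,\qquad\|(x-y)-(\bar x-\bar y)\|\le2C_0\ell .
\]
Hence $\|x-y\|\approx\|\bar x-\bar y\|$.

The set of points $\bar x$ admits a $C$-bi-Lipschitz map $\varphi$ into $\R^d$. If $\gamma(R)>\eta$, this is because it has boundedly many points, at mutual distances comparable to $\ell(R)$. Otherwise take $\varphi=\pi_R$ and apply \eqref{eq:cone}, either to the parent of a stopping cube or to arbitrarily small cubes of $\T$. Translate the maps $\phi_Q$, $Q\in\Stop(R)$, so that $|\phi_Q|\le2C_0\Lambda_{j+1}\ell(Q)$. Define $\phi_R(x)=\varphi(\bar x)+\lambda\phi_Q(x)$ on $F\cap Q$, and $\phi_R(x)=\varphi(x)$ outside the stopping cubes. For a sufficiently small constant $\lambda>0$, the preceding estimates show that $\phi_R$ is bi-Lipschitz with a controlled constant.

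The case $j=0$ embeds $F$ in $\R^d$. Every ball $B(x,r)$ with $x\in\Sigma$ and $r\le\diam(\Sigma)$ contains a cube $Q_0$ of comparable size, so $\mu$ is uniformly rectifiable. \qed

\section{GCNs on Metric Spaces}\label{sec:metric}

By a \emph{metric GCN} of $N\ge2$ variables we mean a nonnegative function $c$ on the cone of $N\times N$ pseudometric matrices that is homogeneous of degree one and H\"older continuous, with some exponent $\alpha>0$, on the matrices of diameter one. We evaluate it on $N$-tuples through their distance matrices, and put
\[
I_c(B)=\int_{B^N}\frac{c^2(X)}{\diam(X)^{d(N-1)+2}}\di\mu^N(X).
\]
Examples are the absolute Cayley--Menger determinants raised to positive powers and scaled by the diameter, and the distance to any cone of model matrices. The curvature of \cite{Sch07}, for $d=1$ and $N=3$, is obtained when $c^2$ is the diameter times the triangle excess.

\begin{theorem}\label{thm:metric}
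Let $d\ge2$. There is a compact metric space $(Y,\rho)$ with a $d$-regular measure $\mu$ of full support such that:
\begin{enumerate}
\item Every Lipschitz image in $Y$ of a subset of $\R^d$ is $\mu$-null.
\item Let $c$ be a metric GCN, of any number of variables, for which $I_c$ is finite on the unit ball of every $d$-dimensional normed space with Lebesgue measure. Then $I_c(B(y,t))\le C_c\,t^d$ for all $y\in Y$ and $t>0$.
\end{enumerate}
\end{theorem}

The idea is that normed spaces are flexible enough to contain most $N$-tuples of $Y$ isometrically. Constants in this section depend on $d$, $N$ and $c$.

\subsection{The Space}
Let $\ell_k=2^{-k}/(d(k+1))$. Starting from a cube of side $\ell_0$ in $\R^d$, repeatedly replace each cube of side $\ell_k$ by its $2^d$ corner subcubes of side $\ell_{k+1}$. Let $Y$ be the limit set, and let $\mu$ give mass $2^{-kd}$ to each cube of generation $k$. The function $\phi(t)=t\log(e/t)$ is increasing and concave on $[0,1]$, so $\rho(x,y)=\phi(|x-y|)$ is a metric on $Y$. Euclidean balls of radius $\ell_k$ centered in $Y$ have measure comparable to $2^{-kd}$, and $\phi(\ell_k)\approx2^{-k}$. Thus $\mu$ is $d$-regular for $\rho$.

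Let $f:F\to(Y,\rho)$ be $\Lambda$-Lipschitz. We may assume that $F\subset\R^d$ is compact. Given nearby $u,v\in F$, divide the segment $[u,v]$ at points of $F$ so that each piece is either a gap of $F$ or arbitrarily short. Since $\phi^{-1}(t)=o(t)$, in the limit we obtain $|f(u)-f(v)|\le\sum_J\phi^{-1}(\Lambda\Leb^1(J))$, where $J$ runs over the gaps. By superadditivity of $\phi^{-1}$,
\[
\rho(f(u),f(v))\le\Lambda\,\Leb^1([u,v]\setminus F).
\]
By the density theorem on lines, the metric differential of $f$ vanishes in the first coordinate direction at almost every point of $F$. By Kirchheim's area formula~\cite{Kir}, a set on which the metric differential is degenerate has an image of zero $d$-dimensional Hausdorff measure. Hence $\mu(f(F))=0$.

\subsection{Most Tuples Lie in Normed Spaces}
Call a tuple \emph{normed} if it embeds isometrically in some $d$-dimensional normed space. For a cube $P$ of generation $k$, let $\mathcal Z(P)$ be the set of tuples in $Y^N$ with first point in $P$ and Euclidean diameter $D\in(\ell_{k+1},\ell_k]$. For such a tuple put $w=\log(e/D)\approx k+1$. Each edge $a=\{i,j\}$ of positive length has $\rho$-length
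\begin{equation}\label{eq:pert}
\rho_a=w\,|x_i-x_j|\,(1+\epsilon_a),\qquad\epsilon_a=w^{-1}\log\big(D/|x_i-x_j|\big)\ge0 .
\end{equation}

\begin{lemma}\label{lem:normed}
For large $k$, the tuples of $\mathcal Z(P)$ that are not normed have $\mu^N$-measure at most $C\,2^{-kdN}k^{-1}\log^2k$.
\end{lemma}
\begin{proof}
Put $\epsilon=k^{-1}\log k$. Consider a tuple that is not normed and whose edges all have Euclidean length at least $\ell_k/k$. Then $\epsilon_a\lesssim\epsilon$ for every edge $a$. Let $n_a$ be a unit vector along $a$, let $z_a=n_a/(1+\epsilon_a)$, and let $\theta_{aa'}\in[0,\pi/2]$ be the angle between the lines of $a$ and $a'$. The convex hull of the points $\pm z_a$ is the unit ball of a norm on their span. If every $z_a$ had norm one, the points $wx_i$ would realize the distances \eqref{eq:pert}. So some $z_a$ has norm less than one.

Taking inner products with $n_a$, we find $a'\ne a$ with $\cos\theta_{aa'}\ge1/(1+\epsilon_a)$. Therefore
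\begin{equation}\label{eq:bad3}
\theta_{aa'}^2\lesssim\epsilon .
\end{equation}
This will suffice for $d\ge3$.

Let $d=2$ and suppose that no two edges are parallel. The ray through $z_a$ leaves the hull through a side. After adjusting signs, $z_a=\lambda'z_{a'}+\lambda''z_{a''}$ with $\lambda',\lambda''>0$ and $\lambda'+\lambda''<1$, where the three edges are distinct. They cannot form a triangle, since then $\lambda'+\lambda''=(\rho_{a'}+\rho_{a''})/\rho_a\ge1$. Hence they form a forest. Let $\beta',\beta''$ be the angles from $n_a$ to $n_{a'}$ and $n_{a''}$. The coefficients of $n_a$ in the basis $n_{a'},n_{a''}$ have sum less than $1+\epsilon_a$, and this sum equals
\[
\frac{\sin\beta'+\sin\beta''}{\sin(\beta'+\beta'')}\ge1+2\sin\frac{\beta'}2\sin\frac{\beta''}2 .
\]
Thus for $d=2$ either two edges are parallel, or
\begin{equation}\label{eq:bad2}
\theta_{aa'}\theta_{aa''}\lesssim\epsilon\quad\text{for three edges forming a forest.}
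\end{equation}

Now move each $x_i$, independently, to a uniformly distributed point of its cube of generation $2k$. This turns $\mu$ into a measure of density at most $2^{-2kd}\ell_{2k}^{-d}\lesssim2^{-kd}\ell_k^{-d}$. The points move by at most $C2^{-k}\ell_k$, so edges of length at least $\ell_k/k$ turn by at most $Ck2^{-k}\le\epsilon$. A tuple of $\mathcal Z(P)$ that is not normed is therefore moved to a tuple within $C\ell_k$ of $P$ with one of the following properties:
\begin{itemize}
\item some edge is shorter than $2\ell_k/k$;
\item $d\ge3$ and \eqref{eq:bad3} holds for two distinct edges;
\item $d=2$, and either two distinct edges make an angle $\lesssim\epsilon$ or \eqref{eq:bad2} holds.
\end{itemize}
The edge vectors of a forest are part of a linear system of coordinates on $(\R^d)^N$. Hence these three sets have Lebesgue measure at most $C\ell_k^{dN}$ times $k^{-d}$, $\epsilon^{(d-1)/2}$ and $\epsilon\log(1/\epsilon)$, respectively. The lemma follows.
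\end{proof}

\subsection{Proof of Theorem~\ref{thm:metric}}
Only the second assertion remains. The GCN $c$ vanishes on all normed tuples. Otherwise it would be positive on an open set of tuples in some normed space. By translation invariance and homogeneity, every small dyadic range of diameters would then contribute at least a fixed positive amount to $I_c$ of the unit ball.

For $X\in\mathcal Z(P)$, the matrices $(\rho(x_i,x_j))$ and $(w|x_i-x_j|)$ both have diameter $wD$, and by \eqref{eq:pert} their entries differ by at most $D$. The second matrix is Euclidean, so H\"older continuity gives $c(X)/\diam(X)\lesssim k^{-\alpha}$. Since $\diam(X)\approx2^{-k}$, Lemma~\ref{lem:normed} yields, for large $k$,
\[
\int_{\mathcal Z(P)}\frac{c^2(X)}{\diam(X)^{d(N-1)+2}}\di\mu^N(X)\lesssim k^{-1-2\alpha}(\log k)^2\,\mu(P).
\]
Tuples in $B(y,t)$ occur only for $2^{-k}\lesssim t$, and for such $k$ the cubes meeting $B(y,t)$ have total measure $\lesssim t^d$. The factors $k^{-1-2\alpha}\log^2k$ are summable. The tuples of diameter $\gtrsim1$ contribute $\lesssim t^d$ because $c/\diam$ is bounded. \qed

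\section{Discussion}\label{sec:disc}

\subsection{Powers of the Ordinary Distance}
Let $\beta_s^s(x,r)=\inf_Lr^{-d}\int_{B(x,r)}(\dist(y,L)/r)^s\di\mu(y)$. Lemma~\ref{lem:g}(e) gives $\beta_q^q\lesssim\gamma\lesssim\beta_p^p$. In $L_s$, the flatness thus lies between the two powers that appear for curves in \cite{BM}. Its position between them depends on the flat and on the direction of the error, which is why a single condition can be both necessary and sufficient.

\subsection{The Hypotheses of Theorem~\ref{thm:main}}
The restriction $p>1$ cannot simply be dropped. The curve $t\mapsto\mathbf 1_{[0,t]}$ is an isometric copy of an interval in $L_1$, yet $\beta_2\gtrsim1$ at all of its locations and small scales. The lower bound in Lemma~\ref{lem:g}(e) holds in $L_1$ with $q=2$, so \eqref{eq:flat} fails. Theorem~\ref{thm:main} applies to any space that embeds isomorphically in a superreflexive lattice. We have not treated other superreflexive spaces, or measures that are not $d$-regular.

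\subsection{Other Metric Curvatures}
For $d\ge4$ the proof of Lemma~\ref{lem:normed} gives the summable factor $(k^{-1}\log k)^{3/2}$, so in Theorem~\ref{thm:metric} continuity of $c$ is enough. The theorem does not cover functions $c$ for which $c/\diam$ is unbounded near degenerate tuples. It also does not exclude a GCN of the distances designed for one particular ambient space. We leave both possibilities open.

\end{document}
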